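# COMPLEXITY OF ITERATION NEAR THE BOUNDARY OF THE BALL OF CONVERGENCE: TWO CONJECTURES OF TRAUB AND WOŹNIAKOWSKI

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Traub and Woźniakowski conjectured that every superlinear iteration has a problem on which it converges monotonically in a ball while its complexity is unbounded there. We prove this for real scalar iterations that use a bounded number of evaluations, are smooth apart from poles, and respect translation and reflection. For each such iteration the complexity can grow like the reciprocal of the distance to the boundary, so that even its average is infinite. Without reflection symmetry the conjecture fails: we give a rational scalar iteration for which no $C^2$ problem behaves as conjectured. Their second conjecture concerns Newton iteration for twice differentiable operators. We prove it, and show that the least dimension in which it holds is three.

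## 1. INTRODUCTION

An iteration may converge throughout a ball and still be arbitrarily expensive there. Traub and Woźniakowski [77] found this for Newton iteration. Can a better iteration avoid it, and if not, how expensive must it become?

Let $\alpha$ be a simple zero of $F$, let $x_{i+1}=\Phi(x_i,F)$, and put $e_i=\|x_i-\alpha\|$. We charge unit cost per step. Thus, for $0<\varepsilon<1$, $\operatorname{comp}(x_0,\varepsilon)$ is the least $k$ with $e_k\le\varepsilon e_0$. We write $\lg=\log_2$, $t=\max(1,\lg(1/\varepsilon))$, and

$$A_2(\Gamma)=\sup\frac{\|F'(\alpha)^{-1}(F'(x)-F'(y))\|}{2\|x-y\|},$$

where $x\ne y$ range over the closed ball of radius $\Gamma$ about $\alpha$. The open ball $J=\{x:\|x-\alpha\|<\Gamma\}$, $\Gamma<\infty$, is a *ball of monotone convergence* if, from every $x_0\in J$, the iterates are defined, converge to $\alpha$, and satisfy $e_{i+1}<e_i$ while $e_i>0$. We put $\delta=\Gamma-e_0$.

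Traub and Woźniakowski [77, Theorem 2.1] proved that if $A_2\Gamma<1/3$ and $e_0\le\Gamma$, then Newton iteration is well defined and

$$e_{i+1}\le\frac{A_2e_i^2}{1-2A_2e_i}.\tag{1.1}$$

For $F(x)=x-x|x|$ and $\Gamma=1/3$ they showed that the complexity grows like $\lg(1/\delta)$. They then posed two conjectures, numbered 3.1 and 3.2 in their report.

**Conjecture A.** Every superlinear iteration has a problem with a ball of monotone convergence for which $\limsup_{\delta\to0}\operatorname{comp}(x_0,\varepsilon)=\infty$ for all $\varepsilon$.

**Conjecture B.** For some twice differentiable problem, the complexity of Newton iteration tends to infinity as $A_2\Gamma\to1/3^-$.

Section 2 proves Conjecture A for a class containing the iterations of Newton, Chebyshev, Halley, Steffensen and Ostrowski. Every member has a bad problem with $A_2\Gamma<1/2$, and this constant is optimal for the class. Every member also has a problem with complexity at least of order $1/\delta$, exponentially larger than in the example above. The conjecture asks for only one problem, so these scalar results apply to any iteration for operator equations whose scalar form is in the class.

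Section 3 shows that the symmetry assumed in Section 2 cannot be dropped. We construct a two-point rational iteration for which, on real $C^2$ problems, monotone convergence alone bounds the complexity. In Section 4 we prove Conjecture B with a quadratic operator on $\ell_1^3$. No example exists in dimension one or two, or in a uniformly convex or uniformly smooth space.

We know of no earlier resolution of either conjecture. The closest general result is that of Wasilkowski [80]: no stationary iteration using linear information converges globally for all complex analytic functions with simple zeros. It does not address the cost where the iteration does converge. Lower bounds on local behavior, such as the proof of the Kung–Traub conjecture by Colbrook [26], concern $\varepsilon\to0$, whereas ours concern $\delta\to0$. The role of two-cycles in real root-finding is discussed by Kahan [79]. We borrow the adversary principle of analytic complexity and the classical estimate for escape from a neutral fixed point (see Milnor [06, §10]).

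## 2. LOWER BOUNDS FOR A CLASS OF ITERATIONS

Let $\mathcal P$ be the convex set of real polynomials with $F'>0$ on $\mathbb R$. Each has exactly one real zero, and it is simple. Let $I(x)=x$. Fix $d\ge1$ and write $jF(z)=(F(z),F'(z),\dots,F^{(d)}(z))$.

An *$n$-point iteration* has the form

$$z_1=x,\qquad z_{i+1}=x+p_i\big(jF(z_1),\dots,jF(z_i)\big)\quad(1\le i\le n),\qquad\Phi(x,F)=z_{n+1}.\tag{2.1}$$

The rules $p_i$ are defined on all data arising from $F\in\mathcal P$ and $x\in\mathbb R$. They are real valued, except that $p_n$ may equal $\infty$. This is a translation invariant version of the iterations without memory of Kung and Traub [74].

**Definition 2.1**

An $n$-point iteration is

1. *regular* if, for all $F,G\in\mathcal P$, the map $(\lambda,x)\mapsto\Phi(x,(1-\lambda)F+\lambda G)$ is continuous from $[0,1]\times\mathbb R$ to the projective line $\mathbb R\cup\{\infty\}$, and is $C^2$ where finite;
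2. *superlinear* if $\Phi(x,F)-\alpha=o(x-\alpha)$ as $x\to\alpha$, for each $F\in\mathcal P$;
3. *symmetric* if $\Phi(\cdot,F)$ is odd whenever $F\in\mathcal P$ is odd. ■

The Newton, Chebyshev and Steffensen iterations and their compositions have these properties, and have no poles on $\mathcal P$. With $s=F/F'$, the Halley and Ostrowski corrections are

$$\frac{s}{1-sF''/(2F')}\qquad\text{and}\qquad\frac{s(1-r)}{1-2r},\quad r=\frac{F(x-s)}{F(x)}.$$

By Taylor's formula $r$ is smooth and vanishes with $s$. In neither correction can numerator and denominator vanish together, so these iterations also have the three properties.

We need two lemmas.

**Lemma 2.1**

Let $f\in C^\infty(\mathbb R)$ be odd with $f'>0$, let $Z$ be finite, and let $L>0$. There are odd $P\in\mathcal P$ with $jP=jf$ on $Z$ which are arbitrarily close to $f$ in $C^2[-L,L]$.

**Proof**

Enlarge $Z$ and $L$ so that $Z=-Z\subset(-L,L)$. Approximate $f$ by a polynomial in $C^{d+2}[-3L,3L]$, correct its data on $Z$ by Hermite interpolation, and take the odd part. The correction tends to zero with the approximation error. This gives an odd polynomial $Q$, as close to $f$ as we wish, with $jQ=jf$ on $Z$ and $Q'>0$ on $[-3L,3L]$. Put

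$$W(x)=\prod_{z\in Z}(x-z)^{2d+2},\qquad T_m(x)=xW(x)\Big(\frac{x}{2L}\Big)^{2m}.$$

Then $T_m$ is odd, $jT_m=0$ on $Z$, and $T_m\to0$ in $C^2[-L,L]$. For $x\ge L$ we have $T_m'(x)\ge W(L)(x/2L)^{2m}>0$. For large $m$ this exceeds $|Q'(x)|$ on all of $[3L,\infty)$. Take $P=Q+T_m$ with $m$ large. ■

**Lemma 2.2**

Let $\Phi$ be an $n$-point iteration, $Z$ a finite set, and $R>0$. There are $a\in(0,R)$ and an odd $P\in\mathcal P$ such that

$$jP=jI\ \text{ on }Z,\qquad|\Phi(a,P)|\ge a.$$

If $Z$ is empty, we can also require $A_2(a)\,a<1/2$ for $P$.

**Proof**

We answer all the evaluations before choosing $a$. Order the pairs $(w,\sigma)\in\mathbb R\times\{-1,0,1\}$ lexicographically. The pair $(w,\sigma)$ will represent the point $w+\sigma a$. A *table* is a finite set $S=-S$ of pairs, containing $(0,0)$, together with an odd, strictly increasing function $v:S\to\mathbb R$.

Every table is realized for all small $a>0$. Indeed, the points $w+\sigma a$ are then ordered as the pairs are. So there is an odd $f\in C^\infty$ with $f'>0$ which takes the prescribed value at each of these points and is affine with slope one near it. Lemma 2.1 replaces $f$ by a member of $\mathcal P$ with the same data.

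Start with the table $v(z,0)=z$ for $z\in Z\cup(-Z)\cup\{0\}$, and put $w_1=0$. At stage $i$, if $(w_i,1)$ is new, insert it with a value that keeps $v$ increasing, and insert its negative with the opposite value. The two insertions do not conflict, since $(0,0)$ separates them. Answer the $i$-th evaluation by

$$(v(w_i,1),1,0,\dots,0).$$

By induction and realization, the first $i$ answers are the data produced by (2.1) for some member of $\mathcal P$ at some $x=a$. Hence $p_i$ is defined on them. Let $w_{i+1}$ be its value.

The final value $w_{n+1}$ does not depend on $a$. For all small $a$, a polynomial $P$ realizing the final table satisfies

$$\Phi(a,P)=a+w_{n+1}.$$

This has modulus at least $a$ if $w_{n+1}\ge0$ or $w_{n+1}=\infty$. If $w_{n+1}<0$, the same holds once $2a\le|w_{n+1}|$. This proves the first assertion.

Now let $Z$ be empty and put $v_1=v(0,1)>0$. For small $a<v_1$, no evaluation point lies in $(-a,a)$, so we may alter $f$ there. Take $0<\eta<a/(4v_1)$. Choose an even smooth $g\ge0$ on $[-1,1]$ with $g(0)=1$, $g=0$ near $\pm1$, and $|g'|\le1+\eta$. Then $\int_0^1g\ge1/4$. On $[-a,a]$ put

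$$f(0)=0,\qquad f'(y)=1+b\,g(y/a),$$

where $b$ is determined by $f(a)=v_1$. Thus $0<b\le4v_1/a$ and $b\eta<1$. Consequently

$$A_2(a)\,a\le\frac{b(1+\eta)}{2(1+b)}<\frac12.$$

A sufficiently close approximation in Lemma 2.1 preserves this strict inequality. ■

We first show that unbounded complexity occurs on mildly nonlinear problems.

**Theorem 2.1**

Let $\Phi$ be a regular, symmetric, superlinear $n$-point iteration. There are an odd $F\in\mathcal P$, a ball of monotone convergence $J=(-\Gamma,\Gamma)$ with $A_2(\Gamma)\Gamma<1/2$, and $c>0$ such that

$$\operatorname{comp}(x_0,\varepsilon)\ge c\,\lg\frac{(1-\varepsilon)\Gamma}{\delta}$$

for all $x_0\in J$ and $0<\varepsilon<1$. In particular, Conjecture A holds for $\Phi$.

For each $0<\rho<1/2$, some iteration of this class has $\operatorname{comp}(x_0,\varepsilon)\le\lceil t\rceil$ whenever $A_2(\Gamma)\Gamma\le\rho$ and $e_0\le\Gamma$. Thus $1/2$ cannot be lowered.

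**Proof**

Take $F=P$ from Lemma 2.2 with $Z$ empty, and put $h(x)=|\Phi(x,F)|$. By superlinearity and continuity there is a least $\Gamma>0$ with $h(\Gamma)\ge\Gamma$. We have $\Gamma\le a$ and $h(\Gamma)=\Gamma$.

Symmetry gives $e_{i+1}=h(e_i)$. Since $h$ is continuous and $h(x)<x$ on $(0,\Gamma)$, the errors decrease to zero. Put $\delta_i=\Gamma-e_i$. As $h$ is Lipschitz on $[0,\Gamma]$, we have $\delta_{i+1}\le K\delta_i$ for some $K>1$. Finally, $e_k\le\varepsilon e_0$ requires

$$\delta_k\ge(1-\varepsilon)\Gamma.\tag{2.2}$$

The lower bound follows with $c=1/\lg K$.

For the second assertion put $\mu=(1-2\rho)/(1+2\rho)$. On the ball, $|F'(x)/F'(\alpha)-1|\le2\rho$. Hence $s(x)/(x-\alpha)\in[\mu,1/\mu]$, and the step $x\mapsto x-\mu s(x)$ multiplies the error by at most $1-\mu^2$. Let $\Phi$ consist of $m$ such steps, where $(1-\mu^2)^m\le1/2$, followed by one Newton step. That step starts with $A_2e\le1/4$ and at least halves the error, by (1.1). This iteration is regular, symmetric and superlinear. ■

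If we place no bound on $A_2\Gamma$, every iteration in the class can be made much slower.

**Theorem 2.2**

Let $\Phi$ be a regular, symmetric, superlinear $n$-point iteration. There are an odd $F\in\mathcal P$, a ball of monotone convergence $J=(-\Gamma,\Gamma)$, and $c>0$ such that

$$\operatorname{comp}(x_0,\varepsilon)\ge c\left(\frac1\delta-\frac1{(1-\varepsilon)\Gamma}\right)\tag{2.3}$$

for all $x_0\in J$ and $0<\varepsilon<1$. In particular, $\int_J\operatorname{comp}(x_0,\varepsilon)\,dx_0=\infty$.

**Proof**

Choose $R>0$ such that $|\Phi(x,I)|\le x/2$ on $[0,R]$. Let $Z$ be the set of evaluation points used in computing $\Phi(R,I)$. Take $P$ and $a$ from Lemma 2.2, and put

$$F_\lambda=(1-\lambda)I+\lambda P,\qquad0\le\lambda\le1.$$

All these problems give the same data on $Z$. Therefore

$$|\Phi(R,F_\lambda)|=|\Phi(R,I)|\le R/2.\tag{2.4}$$

Define $H(\lambda,x)=|\Phi(x,F_\lambda)|/x$ for $0<x\le R$, and $H(\lambda,0)=0$. This is a continuous map into $[0,\infty]$. At $x=0$ continuity follows from regularity, because $\Phi(0,F_\lambda)=\partial_x\Phi(0,F_\lambda)=0$.

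Thus $M(\lambda)=\max_xH(\lambda,x)$ is continuous. We have $M(0)\le1/2$ and $M(1)\ge H(1,a)\ge1$. Fix $\lambda$ with $M(\lambda)=1$, set $F=F_\lambda$, and let $\Gamma$ be the least $x$ with $H(\lambda,x)=1$. By (2.4),

$$0<\Gamma<R.$$

As before, $J$ is a ball of monotone convergence and $e_{i+1}=h(e_i)$ with $h=|\Phi(\cdot,F)|$. The function $x-h(x)$ is nonnegative on $[0,R]$. It vanishes at the *interior* point $\Gamma$ and is $C^2$ near that point, so its derivative vanishes there too. Hence, for some $C>0$,

$$x-h(x)\le C(\Gamma-x)^2,\qquad0\le x\le\Gamma.$$

This gives $\delta_{i+1}\le\delta_i+C\delta_i^2$, and so $1/\delta_{i+1}\ge1/\delta_i-C$. Summing and using (2.2) proves (2.3) with $c=1/C$. ■

**Remark 2.1**

Some restriction on information is necessary, as $\Phi(x,F)=\alpha$ shows. So is some continuity. Let $N$ be the Newton map, and consider the rule that moves to $N(x)$ if $|N'(x)|\le1/2$ and otherwise stays at $x$. It halves the error on each of its balls of monotone convergence. ■

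For one-point iterations that ignore constant factors in $F$, symmetry is not needed for Conjecture A.

**Theorem 2.3**

Let $\Phi(x,F)=x-\sigma(jF(x))$ be superlinear. Suppose that $\sigma$, defined on all data with $F'(x)>0$, is continuous into $\mathbb R\cup\{\infty\}$, is $C^1$ where finite, and is unchanged when the data are multiplied by a positive constant. Then Conjecture A holds for $\Phi$, with $F\in C^\infty(\mathbb R)$ and $F'>0$.

**Proof**

All functions below have zero $0$. Call $x\ne0$ a *failure* if $|\Phi(x,F)|\ge|x|$. Choose $R$ with $|\Phi(x,I)|\le|x|/2$ on $[-R,R]$.

Let $0<|b|<R/4$. Inside any neighborhood of $b$ we can alter $I$, keeping its derivative positive, so that near $b$ it is affine with slope $|b|/R$ and takes the value $b$ at $b$. Its data at $b$ are then a positive multiple of $jI(\pm R)$. So the step from $b$ has length at least $R/2$, and $b$ is a failure.

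Let $f$ be such an alteration supported in $(R/8,R/4)$, and put $g(y)=\sigma(jf(y))$. Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to zero for $x\le R/32$ and to one for $x\ge R/16$. Put $f_\tau(x)=f(x-\tau\chi(x))$. For small $\tau>0$, we have $f_\tau'>0$ and there is no failure in $[-R,R/8]$.

A point $y+\tau\ge R/8$ is a failure for $f_\tau$ exactly when $g(y)\notin(0,2y+2\tau)$. This occurs at $y=b$ for small $\tau$. Let $\Gamma(\tau)=y(\tau)+\tau<R/4$ be the first positive failure. If $g(y(\tau))=0$ for some such $\tau$, take $F=f_\tau$ and $\Gamma=\Gamma(\tau)$. Then $\Gamma$ is a fixed point.

Otherwise $y(\tau)$ is always the first positive solution of $g(y)/2-y=\tau$. By Sard's theorem, choose a small regular value $\tau_0$ of this function. Near $\tau_0$ the first solution is continuous and increasing, so the values $\Gamma(\tau)$ fill an open interval $V\subset(0,R/4)$. Alter $I$ inside $-V$ to create a failure. The negative failure nearest zero is then some $-\Gamma\in-V$. Let $F$ be this function for $x\le0$, and $f_\tau$ with $\Gamma(\tau)=\Gamma$ for $x\ge0$. Both pieces equal $I$ near zero, and $\Phi$ maps $\{-\Gamma,\Gamma\}$ into itself.

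In either case $(-\Gamma,\Gamma)$ is a ball of monotone convergence and the orbit of $\Gamma$ stays on its boundary. Continuity of each iterate gives $\operatorname{comp}(x_0,\varepsilon)\to\infty$ as $x_0\to\Gamma^-$. ■

## 3. AN ITERATION FOR WHICH MONOTONE CONVERGENCE BOUNDS THE COMPLEXITY

With two evaluation points, symmetry can no longer be omitted. Put $s=F(x)/F'(x)$ and $\kappa=F''/F'$, and define

$$\begin{gathered}p=x-3s,\qquad u=50\,s(1+s^2)\big(\kappa(x)^2+\kappa(p)^2\big),\\ \Phi(x,F)=x-s+s\,\psi(u),\qquad\psi(u)=\frac{2u}{2+3u+2u^2}.\end{gathered}\tag{3.1}$$

The denominator of $\psi$ is positive, so (3.1) is a regular two-point iteration with no poles on $\mathcal P$. It ignores constant factors in $F$. Near a simple zero of a $C^2$ function we have $u=O(s)$, so the iteration differs from Newton's by $O(s^2)$ and converges at least quadratically. We shall use

$$\psi(-1)=-2,\qquad\psi(u)\le0\ \ (u\le0),\qquad0\le\psi(u)\le\tfrac27\ \ (u\ge0).\tag{3.2}$$

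**Theorem 3.1**

Let $F$ be a real $C^2$ function on an open interval, with a simple zero $\alpha$. Let $J$ be any ball of monotone convergence of (3.1) about $\alpha$. Then, for all $x_0\in J$ and $0<\varepsilon<1$,

$$\operatorname{comp}(x_0,\varepsilon)\le2\lceil t\rceil\qquad\text{and}\qquad\operatorname{comp}(x_0,\varepsilon)\le k_0+\lg(1+t),$$

where $k_0$ depends only on $F$ and $J$. Thus no real $C^2$ problem satisfies Conjecture A for this iteration.

**Proof**

Take $\alpha=0$, and write $N=x-s$, so that $N'=s\kappa$. The step is defined throughout $J$. Hence $F'$ has constant sign there, $s$ has the sign of $x$, and $u$ is continuous. Since $1+s^2\ge2|s|$,

$$|u|\le1\quad\text{implies}\quad|s\kappa(x)|\le\tfrac1{10}\ \text{ and }\ |s\kappa(p)|\le\tfrac1{10}.\tag{3.3}$$

We claim that $-1<u\le0$ on $(-\Gamma,0]$. Otherwise let $\xi<0$ be the point nearest zero with $u(\xi)=-1$. On $[\xi,0]$, integrating the first bound in (3.3) gives

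$$|N(x)|\le|x|/10,\qquad|s|\ge9|x|/10.\tag{3.4}$$

By (3.2), $\Phi(\xi,F)=\xi-3s\ge1.7|\xi|$, contrary to monotone convergence. This proves the claim. The bounds in (3.3) and (3.4) therefore hold on all of $(-\Gamma,0]$.

For $x\in(-\Gamma,0)$ we now have $1.7|x|\le p(x)\le3|s(x)|$. By continuity, every $y\in(0,\Gamma)$ is $p(x)$ for some such $x$. The second bound in (3.3) yields

$$|\kappa(y)|\le\frac{0.3}{y},\qquad0<y<\Gamma.$$

Since $\kappa=(\log|F'|)'$, it follows that

$$(v/y)^{0.3}\le\frac{F'(v)}{F'(y)}\le(v/y)^{-0.3},\qquad0<v\le y.$$

Integration over $v$ gives $10/13\le s(y)/y\le10/7$. At $y>0$ we have $u\ge0$, so $5/7\le1-\psi(u)\le1$. Hence

$$-\frac37\le\frac{\Phi(y,F)}{y}\le\frac{41}{91}.$$

Every step from the right therefore at least halves the error.

At $x<0$ we have $s\psi(u)\ge0$, so $\Phi(x,F)\ge N(x)\ge-|x|/10$. A step from the left thus either divides the error by at least ten or lands on the right. In all cases $e_{i+2}\le e_i/2$, which proves the first bound.

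Quadratic convergence near zero and monotonicity elsewhere give $e_{i+1}\le Ke_i^2$ on $J$ for some $K$. After a number $k$ of steps independent of $x_0$, we have $Ke_k\le1/2$. Then $e_{k+i}\le2^{1-2^i}e_k$, which proves the second bound. ■

**Remark 3.1**

We do not propose (3.1) for computation. It evaluates derivatives outside $J$, and its ball of monotone convergence may be smaller than Newton's. Its purpose is to show that a rational formula without branching can satisfy every hypothesis of Theorems 2.1 and 2.2 except symmetry, and escape both lower bounds. ■

## 4. NEWTON ITERATION FOR TWICE DIFFERENTIABLE OPERATORS

The example $x-x|x|$ has a second derivative that jumps at the zero. In three dimensions we can replace its alternation of sign by a rotation of coordinates.

**Theorem 4.1**

On real or complex $\ell_1^m$, $3\le m\le\infty$, there is a quadratic operator with $A_2\equiv1$ such that, for every $0<e_0<1/3$, some starting point with error $e_0$ gives equality in (1.1) at every step. For $e_0=1/3-\delta$, $0<\delta\le1/12$ and $\varepsilon\le1/2$, this point has

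$$\operatorname{comp}(x_0,\varepsilon)=\tfrac12\lg(1/\delta)+\lg t+O(1),\tag{4.1}$$

with an absolute implied constant. In particular, Conjecture B is true.

**Proof**

Let $b_1,b_2,b_3$ be the first three coordinate vectors, indexed modulo three. Define a symmetric bilinear map by

$$B(b_i,b_i)=b_{i+1},\qquad B(b_i,b_{i+1})=-b_{i+1},$$

and let it vanish on pairs involving any other coordinate vector. In the $\ell_1$ norm, $\|B\|=1$. The operator $F(x)=x+B(x,x)$ therefore has $\alpha=0$ and $A_2\equiv1$.

The Newton iterate $y$ of $x$ solves $y+2B(x,y)=B(x,x)$. For $x=rb_i$ with $0<r<1/3$, the solution is

$$y=\frac{r^2}{1-2r}\,b_{i+1}.$$

So $x_0=e_0b_1$ gives equality in (1.1) at every step.

The numbers $q_i=1/e_i-1$ satisfy $q_{i+1}=q_i^2-2$. Define $\theta,\Theta>0$ by

$$2\cosh\theta=\frac1{e_0}-1,\qquad2\cosh\Theta=\frac1{\varepsilon e_0}-1.$$

Then $q_i=2\cosh(2^i\theta)$, and $\operatorname{comp}(x_0,\varepsilon)=\lceil\lg(\Theta/\theta)\rceil$. In the stated range, $\theta/\sqrt\delta$ and $\Theta/t$ lie between positive absolute constants. This proves (4.1). ■

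By (1.1), this is the worst case for Newton iteration. Traub and Woźniakowski [77, Lemma 3.2] had placed the coefficient of $\lg(1/\delta)$ between $1/4$ and $1$.

We now show that both the dimension and the geometry of the norm matter.

**Theorem 4.2**

Let the domain space $X$ be uniformly convex, or uniformly smooth, or of dimension at most two. Let $F$ be twice Fréchet differentiable at its simple zero $\alpha$. Suppose $R<\infty$ and $A_2(\Gamma)\Gamma<1/3$ for every $\Gamma<R$. Then there is $k_0$ such that Newton iteration satisfies

$$\operatorname{comp}(x_0,\varepsilon)\le k_0+\lg(1+t)$$

whenever $e_0<R$ and $0<\varepsilon<1$. Thus Conjecture B has no example on $X$.

**Proof**

Since $A_2$ is nondecreasing, $A_2(\Gamma)\le1/(3R)$ for $\Gamma<R$. After normalizing and rescaling, we may assume that $\alpha=0$, $F'(0)$ is the identity, $R=1/3$, and $E(x)=F'(x)-F'(0)$ is 2-Lipschitz on the open ball. The symmetric bilinear map $B=F''(0)/2$ has norm at most one.

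By (1.1), it suffices to show that $\sup_{x_0}e_4<1/3$. Suppose not. There are then Newton orbits $x_0^m,\dots,x_4^m$ whose five norms all tend to $1/3$ as $m\to\infty$.

Pass to the ultrapower $\widetilde X$ along a free ultrafilter on the integers (see Heinrich [80]). It inherits uniform convexity or uniform smoothness from $X$, and equals $X$ in finite dimension. The map $B$ extends to it, and the classes $u_i=(3x_i^m)_m$ are unit vectors.

Fix $i\le3$, and write $u=u_i$, $v=u_{i+1}$. For $0\le\tau\le1$ the operators $E_\tau=(E(\tau x_i^m))_m$ satisfy

$$E_0=0,\qquad\|E_\tau-E_{\tau'}\|\le\tfrac23|\tau-\tau'|,\qquad\lim_{\tau\to0}E_\tau/\tau=\tfrac23B(u,\cdot).$$

A Newton step from $x$ to $y$ obeys $y+E(x)y=\int_0^1(E(x)-E(\tau x))x\,d\tau$. The integrands are uniformly Lipschitz in $\tau$, so this identity passes to $\widetilde X$:

$$v=-E_1v+\int_0^1(E_1-E_\tau)u\,d\tau.\tag{4.2}$$

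Let $\varphi$ be any functional *norming* $v$, that is, $\|\varphi\|=\varphi(v)=1$. The two terms on the right of (4.2) have norms at most $2/3$ and $1/3$. Applying $\varphi$ forces equality in both estimates:

$$\varphi(E_1v)=-\tfrac23,\qquad\varphi((E_1-E_\tau)u)=\tfrac23(1-\tau).$$

With the Lipschitz bound, these give $\varphi(E_\tau v)=-2\tau/3$ and $\varphi(E_\tau u)=2\tau/3$. Dividing by $\tau$ and letting $\tau\to0$, we obtain

$$\varphi B(u,u)=1,\qquad\varphi B(u,v)=-1.\tag{4.3}$$

In particular, $\varphi^*=-\varphi B(u,\cdot)$ norms both $v$ and $-u$.

*Uniformly convex spaces.* A functional norms at most one unit vector, so $u_1=-u_0$ and $u_2=-u_1$. If $\varphi$ norms $u_1$, then $-\varphi$ norms $u_2$. By (4.3), $\varphi B(u_0,u_0)=1$ and $\varphi B(u_1,u_1)=-1$. This is impossible, since $B(u_0,u_0)=B(u_1,u_1)$.

*Uniformly smooth spaces.* We show that, in any space, each of $u_1,u_2,u_3$ has more than one norming functional. Let $u,v,w$ be consecutive, and suppose that $\varphi$ is the only functional norming $v$. Then $\varphi=\varphi^*$, so $\varphi(u)=-1$.

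Applied to the pair $v,w$, the star construction gives a functional norming both $w$ and $-v$. It must be $-\varphi$. Applying the construction to $-\varphi$ itself now gives $\varphi B(v,\cdot)=-\varphi$. Therefore $\varphi B(v,u)=1$, contrary to (4.3). This proves the assertion and excludes uniformly smooth spaces.

*Dimension at most two.* Dimension one is already covered. In dimension two, distinct functionals norming the same vector span the dual space. By the preceding assertion and (4.3),

$$B(u_i,u_i)=u_{i+1},\qquad B(u_i,u_{i+1})=-u_{i+1},\qquad i=0,1,2.\tag{4.4}$$

For $i=0,1$, the vectors $u_i,u_{i+1}$ are independent. Indeed, $u_{i+1}=cu_i$ would force $c=-1$ in (4.4). Then $u_{i+2}=u_{i+1}$, and the two equations at index $i+1$ contradict each other.

We may therefore write $u_2=au_0+bu_1$. By (4.4),

$$-u_2=B(u_1,u_2)=-au_1+bu_2.$$

Independence of $u_1,u_2$ gives $a=0$. But then $u_2=bu_1$, a contradiction. ■

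**Remark 4.1**

Two questions about Theorem 2.2 remain open. We do not know whether its problem can always be chosen with $A_2\Gamma<1/2$, or whether $1/\delta$ can be replaced by an arbitrary power of $1/\delta$ for every iteration in the class. ■
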